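\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gV}{\mathcal{V}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\diam}{\mathrm{diam}}

\title{Flooding at Equilibrium: Sharp Regret for Heterogeneous Bandits over Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a heterogeneous networked bandit, each agent has its own set of arms and shares rewards over a graph. Lee, Schmid and Yun bounded the group regret of UCB under Flooding and Flooding with Absorption (FwA) by clique covering numbers. They left open both a bound by independence numbers and a matching lower bound. We show that, under either protocol, the normalized pull counts converge almost surely to the set of Nash equilibria of a public goods game on the network. The regret constant therefore lies between the smallest and largest equilibrium costs, and is at most a weighted independence number. This improves their constant by a factor of at least two on every instance, and of order $N/\log^2N$ on some networks of $N$ agents. We also prove a finite-time bound by independence numbers, and a lower bound showing that this parameter is unavoidable on every graph for agents that must learn regardless of how the others act. Lastly, a lazy form of flooding attains the optimal Gaussian regret constant of a centralized learner on every connected network. It sends $O((\log\log T)^2)$ messages in $T$ rounds and needs no knowledge of the network.
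\end{abstract}

\section{Introduction}
A bandit learner pays for information by pulling arms that it believes to be inferior~\cite{LR,ACF,LS}. When several learners share their observations, one agent's exploration also serves the agents near it. The cost to the group then depends on who ends up exploring. This matters most when the agents have different arm sets, as with servers that offer different catalogs. The same arm may then be expensive for one agent, cheap for a second, and optimal for a third.

For identical arm sets, UCB with local sharing has been bounded by graph-dependent multiples of the single-agent regret~\cite{KJG,MDLP}, and other algorithms remove the graph from the leading term~\cite{WPAJR,BLM}. For different arm sets on a complete network, Yang et al.~\cite{YCHLT} proved logarithmic regret bounds. Wang et al.~\cite{Free} then observed that an arm which is optimal for some agent can be explored for free. They gave a lower bound that reflects this, and an algorithm matching it up to a constant factor.

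Lee, Schmid and Yun~\cite{LSY} combined different arm sets with a general network. Their main theorem bounds the regret of UCB under \textsc{Flooding} through clique covers, and it extends to their cheaper protocol \textsc{FwA}. They ask whether the independence number can replace the clique covering number, and whether a better policy or a stronger lower bound can close the remaining gap~\cite[Section~3.2 and Appendix~C]{LSY}. More recently, Makridis and Charalambous~\cite{MC} obtained logarithmic regret on directed networks, using consensus updates in every round and knowledge of the network size. To our knowledge, the optimal constant has not been attained for general arm sets, even on a complete network.

\medskip
\noindent\emph{Contributions.}
Our main result, Theorem~\ref{thm:main}, describes the long-run behavior of the unmodified algorithms of~\cite{LSY}: the exploration of each arm approaches the equilibria of the public goods game of Bramoull\'e and Kranton~\cite{BK}. This bounds the regret from both sides and replaces clique covers by a weighted independent set (Corollary~\ref{cor:ind}). Theorem~\ref{thm:finite} gives an independence-number bound at every horizon. The two-sided bound also shows that \textsc{Flooding} can be worse than \textsc{FwA} by a factor of order $\sqrt N$ (Proposition~\ref{prop:worse}).

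We then close the gap to the lower bound in two ways. A lazy protocol achieves the optimal constant among all consistent policies, with very few messages (Theorem~\ref{thm:lazy}). With the original protocols and a fixed time-to-live, the independence number is exactly the worst-case factor for locally consistent policies (Corollary~\ref{cor:tight}).

\section{System Model}
We use the model of~\cite{LSY}. The $N$ agents are the vertices of a connected undirected graph $\gG=(\gV,\gE)$. Agent $v$ holds a set $\gK_v$ of $K_v$ arms, and $\gK=\bigcup_v\gK_v$ has size $K$. Each pull of arm $a$ yields an independent sample $X\sim P_a$ with mean $\mu_a$, where $\E e^{\lambda(X-\mu_a)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Agent $v$ has a unique best arm $a^v_\star\in\gK_v$, with mean $\mu^v_\star$, and its gaps are $\Delta_a^v=\mu_\star^v-\mu_a$. Write
\[
\gV_a=\{v:a\in\gK_v\},\qquad
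\gV_{-a}=\{v\in\gV_a:a\ne a_\star^v\},\qquad
\tilde\Delta_a=\min_{v\in\gV_{-a}}\Delta_a^v .
\]
Let $\gK^\circ$ be the set of arms that are optimal for no agent. Sums over $a$ omit the arms with $\gV_{-a}=\emptyset$.

In each round, every agent pulls an arm and then exchanges messages with its neighbors. Let $N_a^v(T)$ count the pulls of $a$ by $v$ in rounds $1,\dots,T$. The group regret is the random variable
\[
R(T)=\sum_a\sum_{v\in\gV_{-a}}\Delta_a^vN_a^v(T).
\]
In asymptotic statements, the instance is fixed and $T\to\infty$.

\section{Flooding and Flooding with Absorption}
\subsection{The Protocols}
Each agent first pulls its arms once, in a fixed order. Afterwards it pulls an arm maximizing
\[
U_a^v(t)=\hat\mu_a^v(t)+\sqrt{h(t)/M_a^v(t)},
\]
with ties broken arbitrarily. Here $M_a^v(t)$ and $\hat\mu_a^v(t)$ are the number and the mean of the samples of $a$, own or received, that $v$ has at the start of round $t$. We call $h\ge0$ \emph{admissible with rate $\beta$} if it is nondecreasing, $h(t)/\log t\to\beta<\infty$, and for all large $t$,
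\[
h(t)\ \ge\ h_\star(t):=2\sigma^2\bigl(\log t+\sqrt{\log t}\bigr).
\]
The usual choice $h(t)=\beta\log t$ is admissible when $\beta>2\sigma^2$, and $h_\star$ is admissible with rate $2\sigma^2$. Appendix~\ref{app:discussion} explains why smaller rates must be excluded.

Under \textsc{Flooding}, every reward is broadcast and travels one hop per round, for at most $\gamma\ge1$ hops. The number $\gamma$ is the time-to-live (TTL). Duplicates are recognized by unique identifiers and dropped. Under \textsc{FwA}, a receiver that holds the arm keeps the sample and does not forward it.

For distinct $u,v\in\gV_a$, let $d_a(u,v)$ be the length of a shortest path between them. For \textsc{FwA}, only paths without an interior vertex in $\gV_a$ count. The \emph{sharing graph} $\gH_a$ has vertex set $\gV_a$, with $u\sim v$ if $d_a(u,v)\le\gamma$. Its closed neighborhoods are denoted by $\gN_a[v]$. A reward of $a$ drawn by $u$ in round $s$ is available to each neighbor $v$ in $\gH_a$ from round $s+d_a(u,v)$, and it reaches no other holder of $a$.

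\subsection{Group Regret Analyses}
We first recall the bound that we improve. Let
\[
\Theta_a=\min_{\mathcal C}\sum_{C\in\mathcal C}\Bigl(\frac{2}{\min_{v\in C}\Delta_a^v}-\frac1{\max_{v\in C}\Delta_a^v}\Bigr),
\]
where $\mathcal C$ ranges over the partitions of the induced subgraph $\gH_a[\gV_{-a}]$ into cliques. The leading term in~\cite{LSY} is $4\alpha_0\log T\sum_a\Theta_a$, where $\alpha_0$ denotes their exploration parameter. Their pseudocode corresponds to $\beta=2\alpha_0$ and their proof to $\beta=\alpha_0$. Their coefficient of $\log T$ is thus $2\beta\sum_a\Theta_a$ on the more favorable reading, and $4\beta\sum_a\Theta_a$ on the other.

Our analysis rests on a different quantity. Agent $v$ needs about $h(t)/(\Delta_a^v)^2$ samples of $a$ by round $t$, and it draws only those that its neighbors do not supply. A neighbor whose best arm is $a$ supplies all of them. The agents with no such supplier form the set
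\[
\gW_a=\{v\in\gV_a:\gN_a[v]\subseteq\gV_{-a}\}.
\]

\begin{definition}\label{def:eq}
Fix an arm $a$. Let $Q$ be the identity plus the adjacency matrix of $\gH_a[\gW_a]$, and let $w_v=(\Delta_a^v)^{-2}$. A vector $x\in\mathbb R_{\ge0}^{\gW_a}$ is an \textbf{equilibrium} if, for all $v\in\gW_a$,
\[
(Qx)_v\ge w_v,\qquad\text{with equality whenever }x_v>0 .
\]
Its \textbf{cost} is $c_a(x)=\sum_v\Delta_a^vx_v$. We write $\Eq_a$ for the set of equilibria, and $\Lambda_a^-$ and $\Lambda_a^+$ for the smallest and largest cost on $\Eq_a$. Both are $0$ if $\gW_a=\emptyset$.
\end{definition}

Equivalently, $x_v=\max\{0,\,w_v-\sum_{u\sim v}x_u\}$. This is the Nash condition of the game in~\cite{BK}, with agent-dependent demands $w_v$. The set $\Eq_a$ is compact, since it is closed and $x_v\le w_v$ on it. It is nonempty, since it contains the minimizers over $x\ge0$ of the potential
\[
\Phi(x)=\tfrac12x^\top Qx-w^\top x
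\]
used by Bramoull\'e, Kranton and D'Amours~\cite{BKD}.

\begin{theorem}\label{thm:main}
Run UCB under \textsc{Flooding} or \textsc{FwA}, with any $\gamma\ge1$ and any admissible $h$ of rate $\beta$.
\begin{enumerate}
\item[(i)] Almost surely, for every arm $a$, the agents in $\gV_{-a}\setminus\gW_a$ pull $a$ finitely often, and the distance from $\bigl(N_a^v(T)/(\beta\log T)\bigr)_{v\in\gW_a}$ to $\Eq_a$ tends to $0$.
\item[(ii)] The expected regret satisfies
\[
\beta\sum_a\Lambda_a^-\ \le\ \liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ \le\ \limsup_{T\to\infty}\frac{\E R(T)}{\log T}\ \le\ \beta\sum_a\Lambda_a^+ .
\]
\item[(iii)] For Lebesgue-almost every mean vector, and also whenever all agents have the same best arm, $R(T)/\log T$ converges almost surely and in $L^1$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, reduces the process to a deterministic one, along which $\Phi$ decreases up to vanishing errors. Almost-sure regret asymptotics are known for a single agent~\cite{FG}. The difficulty here is that the agents are coupled and the equilibrium need not be unique. The following facts, proved in Appendix~\ref{app:eq}, make the theorem explicit.

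\begin{proposition}\label{prop:eq}
In the graph $\gH_a[\gW_a]$, the following hold.
\begin{enumerate}
\item[(i)] $\Lambda_a^+\le\max_I\sum_{v\in I}1/\Delta_a^v$, where $I$ ranges over the independent sets.
\item[(ii)] If every component $C$ is a clique, then $\Lambda_a^-=\Lambda_a^+=\sum_C1/\min_{v\in C}\Delta_a^v$.
\item[(iii)] If $w_v>\sum_{u\sim v}w_u$, then every equilibrium has $x_v=w_v$, vanishes on the neighbors of $v$, and restricts to an equilibrium on the remaining vertices.
\item[(iv)] $\Phi$ takes finitely many values on $\Eq_a$. So does $c_a$, provided that the distinct values among the $w_v$ are linearly independent over $\mathbb Q$.
\end{enumerate}
\end{proposition}

Write $\alpha(\cdot)$ for the independence number. An independent set meets each clique at most once, and the term of a clique $C$ in $\Theta_a$ is at least $1/\min_{v\in C}\Delta_a^v$. Theorem~\ref{thm:main} and Proposition~\ref{prop:eq}(i) therefore give the following.

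\begin{corollary}\label{cor:ind}
Under the assumptions of Theorem~\ref{thm:main},
\[
\limsup_{T\to\infty}\frac{\E R(T)}{\log T}
\ \le\ \beta\sum_a\ \max_{\substack{I\text{ independent}\\ \text{in }\gH_a[\gW_a]}}\ \sum_{v\in I}\frac1{\Delta_a^v}
\ \le\ \beta\sum_a\min\Bigl\{\Theta_a,\ \frac{\alpha(\gH_a[\gW_a])}{\tilde\Delta_a}\Bigr\}.
\]
\end{corollary}

This is at most half of the coefficient in~\cite{LSY} on every instance, and it can be far smaller. Under \textsc{FwA} with identical arm sets, $\gH_a=\gG$ for every $\gamma$. In the random graph $G(N,1/2)$, with high probability all cliques and independent sets have size $O(\log N)$, so the gain is a factor $\Omega(N/\log^2N)$. Moreover, agents outside $\gW_a$ no longer contribute.

The independence number also controls the regret at every horizon.

\begin{theorem}\label{thm:finite}
Let $h(t)=\beta\log t$ with $\beta>2\sigma^2$. Put $q=\sqrt{\beta/(2\sigma^2)}$ and $C_q=2\sum_{t\ge2}(1+\log_qt)\,t^{-q}<\infty$. Under \textsc{Flooding} or \textsc{FwA}, for all $T\ge2$,
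\[
\E R(T)\le4\beta\log T\sum_a\min\Bigl\{\Theta_a,\ \frac{2\alpha(\gH_a[\gV_{-a}])}{\tilde\Delta_a}\Bigr\}+(\gamma+1+C_q)\sum_a\sum_{v\in\gV_{-a}}\Delta_a^v .
\]
\end{theorem}

The proof is in Appendix~\ref{app:finite}. It adapts the layering technique that Lykouris, Tardos and Wali~\cite{LTW} introduced for a single learner with a feedback graph.

\subsection{Drawbacks of \textsc{Flooding}}
\textsc{Flooding} delivers every reward that \textsc{FwA} would deliver, so one might expect it to have lower regret~\cite[Section~4.2]{LSY}. This can fail. An extra link may relieve a well-connected agent of exploring, which forces its many neighbors to explore separately.

\begin{proposition}\label{prop:worse}
For every $n\ge1$, there is an instance on a tree with $N=2n+3$ agents such that, for $\gamma=2$ and any admissible $h$ of rate $\beta$,
\[
\lim_{T\to\infty}\frac{\E R(T)}{\beta\log T}=
\begin{cases}
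\sqrt{n+4}+\sqrt{n+2}&\text{under \textsc{FwA}},\\
\sqrt{n+4}+n&\text{under \textsc{Flooding}}.
\end{cases}
\]
\end{proposition}

\begin{proof}
Take a path $u_1u_2u_3$ and attach $n$ paths $u_3r_i\ell_i$. Every agent has a private arm, which is its best arm. All agents except the $r_i$ also hold one common arm $a$. Choose the gaps so that $w_{u_1}=n+4$, $w_{u_3}=n+2$ and $w_{u_2}=w_{\ell_i}=1$.

Under \textsc{FwA}, the edges of $\gH_a$ are $u_1u_2$, $u_2u_3$ and the $u_3\ell_i$. Proposition~\ref{prop:eq}(iii), applied to $u_1$ and then to $u_3$, shows that the unique equilibrium is supported on these two agents. \textsc{Flooding} adds the edge $u_1u_3$. The same rule at $u_1$ now removes $u_2$ and $u_3$, and leaves the $\ell_i$ isolated. In both cases each agent $v$ in the support costs $\Delta_a^vw_v=\sqrt{w_v}$, and Theorem~\ref{thm:main}(ii) gives the limits.
\end{proof}

A large TTL avoids this effect, because it makes every sharing graph of \textsc{Flooding} complete. However, both protocols already send a number of messages linear in $T$, and a larger TTL adds to that load.

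\section{An Asymptotically Optimal Protocol: Lazy Flooding}
The proof of Theorem~\ref{thm:main} tolerates much staler information than either protocol provides. We use this to send rewards in batches. Let
\[
m_k=e^{\sqrt k}\quad(k=0,1,\dots),\qquad
y_a^u(t)=\min\{N_a^u(t),\log^2t\},\qquad y_a^u(0)=0 .
\]
In \textsc{Lazy Flooding}, agent $u$ issues a report on arm $a$ in round $t$ exactly when $y_a^u(t-1)<m_k\le y_a^u(t)$ for some $k$. The report contains $a$, together with the number and the sum of the rewards that $u$ has drawn from $a$ since its previous report on $a$. It carries an identifier and is forwarded as in \textsc{Flooding}. Receivers that hold $a$ add it to their totals, and each agent uses its own samples at once. \textsc{Lazy FwA} is defined in the same way, with absorption.

\begin{theorem}\label{thm:lazy}
Theorem~\ref{thm:main} and Corollary~\ref{cor:ind} hold for both lazy protocols. For $T\ge3$, each of them sends at most
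\[
2|\gE|\,\bigl(1+4(\log\log T)^2\bigr)\sum_vK_v
\]
messages in the first $T$ rounds. If $\gamma\ge\diam(\gG)$ and $h=h_\star$, then under \textsc{Flooding} and under \textsc{Lazy Flooding},
\begin{equation}\label{eq:opt}
\frac{R(T)}{\log T}\ \longrightarrow\ \sum_{a\in\gK^\circ}\frac{2\sigma^2}{\tilde\Delta_a}\qquad\text{almost surely and in }L^1 .
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} treats all four protocols together. At most $1+4(\log\log T)^2$ levels satisfy $m_k\le\log^2T$, and a report crosses each edge at most once in each direction. This gives the message bound.

For $\gamma\ge\diam(\gG)$ and no absorption, each $\gH_a$ is complete. Hence $\gW_a=\gV_a$ if $a\in\gK^\circ$, and $\gW_a=\emptyset$ otherwise. Theorem~\ref{thm:main}(i) and Proposition~\ref{prop:eq}(ii) give almost-sure convergence in~\eqref{eq:opt}. Lemma~\ref{lem:dom} provides the domination needed for $L^1$.
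\end{proof}

The limit~\eqref{eq:opt} contains no graph parameter, and the next section shows that it is optimal for Gaussian rewards. The condition on $\gamma$ is met by dropping the TTL and remembering identifiers. The agents then need not know the graph, its size, the horizon, or each other's arm sets. For identical arm sets, optimal regret with bounded expected communication was already known, by electing a leader who explores for everyone~\cite{WPAJR}. With different arm sets, the cheapest explorer depends on the arm and on the unknown means. Theorem~\ref{thm:lazy} shows that UCB finds it without an election.

\section{Regret Lower Bound}
In this section, the network and the arm sets are fixed, and rewards are Gaussian with variance $\sigma^2$. An instance is any mean vector with unique local optima.

\begin{definition}
A policy, with arbitrary communication, is \textbf{consistent} if $\E R(T)=o(T^c)$ for every $c>0$ and every instance. A policy under \textsc{Flooding} or \textsc{FwA} is \textbf{locally consistent} if each agent acts on its own observations, received messages and private randomness, and its own expected regret is $o(T^c)$ for every $c>0$, every instance, and every rule for choosing the other agents' arms. That rule may be randomized and may depend on the entire past.
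\end{definition}

The second notion adapts the individual consistency of Kolla et al.~\cite{KJG}. UCB with an admissible $h$ is locally consistent, by Lemma~\ref{lem:dom}.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] Every consistent policy has $\displaystyle\liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ge\sum_{a\in\gK^\circ}\frac{2\sigma^2}{\tilde\Delta_a}$.
\item[(ii)] Every locally consistent policy has $\displaystyle\liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ge2\sigma^2\sum_a\Lambda_a^{\rm LP}$, where
\[
\Lambda_a^{\rm LP}=\min\Bigl\{\sum_{u\in\gV_a}\Delta_a^ux_u\ :\ x\ge0,\ \sum_{u\in\gN_a[v]}x_u\ge(\Delta_a^v)^{-2}\text{ for all }v\in\gV_{-a}\Bigr\}.
\]
\end{enumerate}
\end{theorem}

Both parts follow from a change of measure, given in Appendix~\ref{app:lower}. Part~(i) is the Gaussian case of the bound of Wang et al.~\cite{Free}, and it matches~\eqref{eq:opt} exactly. The lower bound in~\cite{LSY} also has terms for arms outside $\gK^\circ$, under a notion of consistency that restricts all agents' pulls of those arms. By~\eqref{eq:opt}, such terms cannot appear under our notion. Part~(ii) shows that Corollary~\ref{cor:ind} is sharp on every sharing graph, including its constant.

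\begin{corollary}\label{cor:tight}
Fix $\gG$, $\gamma$, one of \textsc{Flooding} and \textsc{FwA}, a nonempty set $\gV_a\subseteq\gV$, and $\Delta>0$. There are arm sets and means for which $a$ is the only suboptimal arm, $\tilde\Delta_a=\Delta$, and every locally consistent policy satisfies
\[
\liminf_{T\to\infty}\frac{\E R(T)}{\log T}\ge\frac{2\sigma^2\alpha(\gH_a)}{\Delta}.
\]
UCB with $h=h_\star$ attains this value as a limit.
\end{corollary}

\begin{proof}
Let $I$ be a maximum independent set of $\gH_a$. Give every agent a private best arm, and give $a$ to the agents in $\gV_a$. Let $\Delta_a^v=\Delta$ on $I$ and $\Delta_a^v=N\Delta$ on $\gV_a\setminus I$. A vertex of $I$ lies in exactly one of the sets $\gN_a[v]$, $v\in I$, and any other vertex lies in at most $N$ of them. Every feasible $x$ therefore has
\[
\sum_u\Delta_a^ux_u\ \ge\ \Delta\sum_{v\in I}\sum_{u\in\gN_a[v]}x_u\ \ge\ |I|/\Delta .
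\]
Theorem~\ref{thm:lower}(ii) gives the lower bound, and Corollary~\ref{cor:ind} gives the matching upper bound.
\end{proof}

\section{Conclusion}
UCB agents that share rewards behave in the long run like players in a public goods game. This replaces the clique covers of~\cite{LSY} by independent sets, and it leads to a protocol with optimal asymptotic regret on every connected network. Two questions remain. When equilibria have different costs, we do not determine which ones are selected, or with what probability. We also give no rate of convergence in Theorems~\ref{thm:main} and~\ref{thm:lazy}; our finite-time regret bound, Theorem~\ref{thm:finite}, has a larger constant and covers only the original protocols.

\appendix
\section{Notations}
\begin{center}
\begin{tabular}{ll}
\toprule
$\gV_a$, $\gV_{-a}$ & Holders of $a$; holders for which $a$ is suboptimal\\
$\gH_a$, $\gN_a[v]$ & Sharing graph of $a$; closed neighborhood in it\\
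$\gW_a$ & Holders $v$ such that $a$ is suboptimal throughout $\gN_a[v]$\\
$N_a^v(t)$ & Own pulls of $a$ up to and including round $t$\\
$M_a^v(t)$ & Samples of $a$ available at the start of round $t$\\
$Q$, $w$, $\Phi$ & Matrix, demands and potential of the game for a fixed arm\\
$\Eq_a$, $\Lambda_a^\pm$ & Equilibria; their largest and smallest cost\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main} -- Convergence to Equilibria}\label{app:main}
We draw in advance an independent sequence of rewards for each agent $u$ and each arm $b\in\gK_u$. Let $S_b^u(n)$ be the sum of its first $n$ terms, minus $n\mu_b$. Under all four protocols, delays are fixed. So in round $t$, agent $v$ holds the first $n_b^{u,v}(t)\le N_b^u(t-1)$ rewards of each $u\in\gN_b[v]$, with equality for $u=v$, and $M_b^v(t)=\sum_un_b^{u,v}(t)$.

We need one more property of the protocols. For all $B,\varepsilon>0$ and all large $t$,
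\begin{equation}\label{eq:fresh}
n_b^{u,v}(t)\ge\min\{N_b^u(t),B\log t\}-\varepsilon\log t\qquad(u\in\gN_b[v]).
\end{equation}
For the original protocols, and for $u=v$, this follows from $n_b^{u,v}(t)\ge N_b^u(t)-\gamma$. For the lazy protocols, put $y=y_b^u(t-\gamma)$. Then $n_b^{u,v}(t)\ge m_k$ for every level $m_k\le y$. Since $m_{k+1}/m_k\to1$, for each $\delta\in(0,1)$ there is a constant $C_\delta$ with $n_b^{u,v}(t)\ge(1-\delta)y-C_\delta$. Also, $y\ge\min\{N_b^u(t),B\log t\}-\gamma$ for large $t$. Taking $\delta<\varepsilon/B$ gives~\eqref{eq:fresh}.

For $\eta>0$, let $Z_\eta=\max_{u,b}\sup_{n\ge0}\bigl(|S_b^u(n)|-\eta n\bigr)$. The processes $\exp\bigl(2\eta\sigma^{-2}(\pm S_b^u(n)-\eta n)\bigr)$ are supermartingales. Ville's inequality gives $\sP(Z_\eta\ge x)\le2NKe^{-2\eta x/\sigma^2}$, so $Z_\eta$ is integrable. Summing over the agents whose rewards $v$ holds, we get for all $t>K_v$
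\begin{equation}\label{eq:mean}
|\hat\mu_b^v(t)-\mu_b|\le\eta+NZ_\eta/M_b^v(t).
\end{equation}

Fix an arm $a$, and put $x(t)=(N_a^v(t))_{v\in\gW_a}$ and $z(t)=x(t)/h(t)$ for large $t$. The proof uses three lemmas.

\begin{lemma}\label{lem:reduce}
Almost surely, the agents in $\gV_{-a}\setminus\gW_a$ pull $a$ finitely often, $z(t)$ is bounded, and there is a nonincreasing sequence $\varepsilon_t\to0$ such that, for all large $t$ and all $v\in\gW_a$,
\begin{align}
(Qz(t))_v&\ge w_v-\varepsilon_t,\label{eq:cover}\\
(Qz(t))_v&\le w_v+\varepsilon_t\quad\text{if }x_v(t)>x_v(t-1).\label{eq:tight}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:det}
On every sample path with the properties in Lemma~\ref{lem:reduce}, the distance from $z(t)$ to $\Eq_a$ tends to $0$.
\end{lemma}

\begin{lemma}\label{lem:dom}
If $v\in\gV_{-a}$ runs UCB with an admissible $h$, then there is an integrable $Y$ such that $N_a^v(T)\le9h(T)/(\Delta_a^v)^2+Y$ for all $T$. This holds however the other agents choose their arms.
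\end{lemma}

Since $h(T)\sim\beta\log T$, the first two lemmas give part~(i). Consequently, almost surely, all limit points of $R(T)/\log T$ lie between $\beta\sum_a\Lambda_a^-$ and $\beta\sum_a\Lambda_a^+$. By Lemma~\ref{lem:dom}, the variables $R(T)/\log T$, $T\ge2$, have a common integrable bound. Fatou's lemma and its reverse give part~(ii).

For part~(iii), note that a nontrivial rational linear relation among the numbers $(\mu_b-\mu_a)^{-2}$, $b\ne a$, holds only on a null set of mean vectors. There are countably many such relations. So the hypothesis of Proposition~\ref{prop:eq}(iv) holds for almost every mean vector. It also holds when all agents have the same best arm, since then $w$ is constant. The sequence $c_a(z(t))$ is bounded and its increments tend to $0$, so its limit points form an interval. This interval lies in the finite set $c_a(\Eq_a)$, and hence is a single point. Summing over arms gives almost-sure convergence, and domination gives convergence in $L^1$. \qed

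\subsection{Proof of Lemma~\ref{lem:reduce}}
Fix an outcome on which $Z_{1/k}$ is finite for all integers $k\ge1$. The asymptotic notation below may depend on this outcome. Since $M_b^v(t)\ge1$ and $h(t)\to\infty$, the last term of~\eqref{eq:mean} is $o\bigl(\sqrt{h(t)/M_b^v(t)}\bigr)$ for each $\eta=1/k$. Therefore
\begin{equation}\label{eq:index}
U_b^v(t)=\mu_b+o(1)+(1+o(1))\sqrt{h(t)/M_b^v(t)} .
\end{equation}
If $v\in\gV_{-a}$ pulls $a$ in a late round $t$, then $U_a^v(t)\ge U^v_{a^v_\star}(t)\ge\mu_\star^v-o(1)$. So in those rounds,
\begin{equation}\label{eq:pull}
M_a^v(t)\le\bigl((\Delta_a^v)^{-2}+o(1)\bigr)h(t).
\end{equation}
Because $M_a^v(t)\ge N_a^v(t)-1$, this gives $N_a^v(t)=O(\log t)$ for all $t\ge2$, and $z(t)$ is bounded. The same argument applies to every suboptimal arm. Hence each agent $v$ pulls its best arm $t-O(\log t)$ times, and~\eqref{eq:index} gives $U^v_{a^v_\star}(t)\to\mu_\star^v$.

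Let $v\in\gV_{-a}\setminus\gW_a$. Some $u\in\gN_a[v]$ has $N_a^u(t)\sim t$, so~\eqref{eq:fresh} gives $M_a^v(t)/\log t\to\infty$. By~\eqref{eq:pull}, agent $v$ pulls $a$ only finitely often.

Let $v\in\gW_a$. Every member of $\gN_a[v]$ pulls $a$ only $O(\log t)$ times, and those outside $\gW_a$ pull it $O(1)$ times. By~\eqref{eq:fresh},
\[
M_a^v(t)=(Qx(t))_v+o(h(t)).
\]
Together with~\eqref{eq:pull}, this gives~\eqref{eq:tight}. For~\eqref{eq:cover}, let $t'\le t$ be the last round in which $v$ pulled its best arm. Then $t'=t-O(\log t)$ and $U_a^v(t')\le\mu_\star^v+o(1)$. By~\eqref{eq:index}, $M_a^v(t')\ge(w_v-o(1))h(t')$. Since $x$ is nondecreasing and $h(t')/h(t)\to1$, we obtain~\eqref{eq:cover}. Replacing the errors by their tail suprema makes $\varepsilon_t$ nonincreasing. \qed

\subsection{Proof of Lemma~\ref{lem:det}}
Let $D(z)=z^\top(Qz-w)$, and abbreviate $D_t=D(z(t))$ and $\Phi_t=\Phi(z(t))$. By~\eqref{eq:cover}, every limit point $z$ of the bounded sequence $z(t)$ satisfies $z\ge0$ and $Qz\ge w$. Such a point has $D(z)\ge0$, with equality exactly when $z\in\Eq_a$. Thus $\liminf D_t\ge0$, and it suffices to prove $\limsup D_t\le0$.

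Let $t^+$ be the first round with $h(t^+)\ge2h(t)$. Since $h(s)/h(s-1)\to1$, we have $h(t^+)/h(t)\to2$.

\smallskip
\noindent\emph{Step 1: the potential almost decreases.}
Put
\[
\kappa_s=1-\frac{h(s-1)}{h(s)}\ge0,\qquad
\xi_s=\frac{x(s)-x(s-1)}{h(s)}\ge0 .
\]
Both tend to $0$, and so does $d_s:=z(s)-z(s-1)=\xi_s-\kappa_sz(s-1)$. As $Q$ is symmetric,
\[
\Phi_s-\Phi_{s-1}=(Qz(s)-w)^\top\xi_s-\kappa_s(Qz(s)-w)^\top z(s-1)-\tfrac12d_s^\top Qd_s .
\]
The first term is at most $\varepsilon_s\|\xi_s\|_1$ by~\eqref{eq:tight}. The second equals $-\kappa_sD_s+o(\kappa_s)$, and the third is $o(\|\xi_s\|_1+\kappa_s)$. Uniformly over $t\le t'\le t^+$,
\[
\sum_{t<s\le t'}\|\xi_s\|_1\le\frac{\|x(t^+)\|_1}{h(t)}=O(1),\qquad
\sum_{t<s\le t'}\kappa_s=\log\frac{h(t')}{h(t)}+o(1).
\]
Summing over $s$ and using $\liminf D_s\ge0$, we get, uniformly over the same range,
\begin{equation}\label{eq:descent}
\Phi_{t'}\le\Phi_t-\sum_{t<s\le t'}\kappa_s\max\{D_s,0\}+o(1).
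\end{equation}

\smallskip
\noindent\emph{Step 2: it decreases by a fixed amount away from equilibria.}
Let $t\le t'\le t^+$. If $x_v$ increases during $(t,t']$, let $t''$ be the last round in which it does. The matrix $Q$ is nonnegative with unit diagonal, so~\eqref{eq:cover} and~\eqref{eq:tight} give
\[
0\le x_v(t')-x_v(t)\le(Qx(t''))_v-(Qx(t))_v\le(w_v+\varepsilon_t)h(t')-(w_v-\varepsilon_t)h(t).
\]
As $z$ is bounded, there is a constant $C$ with $\|z(t')-z(t)\|_1\le C\bigl(h(t')/h(t)-1\bigr)+o(1)$.

Fix $\delta>0$. Since $D$ is Lipschitz on bounded sets, there is $r\in(0,1)$ with the following property. If $t$ is large and $D_t\ge\delta$, then $D_s\ge\delta/2$ for all $s>t$ with $h(s)\le(1+r)h(t)$. The sum of $\kappa_s$ over these rounds is $\log(1+r)+o(1)$. By~\eqref{eq:descent}, for all large $t$,
\begin{equation}\label{eq:drop}
D_t\ge\delta\quad\Longrightarrow\quad\Phi_{t^+}\le\Phi_t-\tfrac\delta4\log(1+r).
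\end{equation}

\smallskip
\noindent\emph{Step 3: the potential converges.}
The errors in~\eqref{eq:descent} need not be summable over successive windows. We handle this with a level-crossing argument familiar from stochastic approximation~\cite{BHS}.

Suppose that $\liminf\Phi_t<\limsup\Phi_t$. By Proposition~\ref{prop:eq}(iv), we can choose $p'<p$ strictly between these values such that $[p',p]$ is disjoint from $\Phi(\Eq_a)$. There is then $\delta>0$ such that $D_t\ge\delta$ whenever $t$ is large and $\Phi_t\in[p',p]$. Otherwise, a subsequence of $z(t)$ would converge to an equilibrium with potential in $[p',p]$.

It follows that, for large $t$, $\Phi_t\le p$ implies $\Phi_{t^+}\le p$. Indeed, \eqref{eq:drop} applies if $\Phi_t\ge p'$, and~\eqref{eq:descent} suffices if $\Phi_t<p'$. Start from a large $t$ with $\Phi_t\le p$ and iterate $t\mapsto t^+$, applying~\eqref{eq:descent} to the rounds in between. This gives $\limsup\Phi_t\le p$, a contradiction.

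So $\Phi_t$ converges. By~\eqref{eq:drop}, for each $\delta>0$ only finitely many $t$ have $D_t\ge\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}
Write $b=a_\star^v$ and $\Delta=\Delta_a^v$. Let $F$ count the rounds $t>K_v$ with $U_b^v(t)\le\mu_b$. If $v$ pulls $a$ in any other round $t\in(K_v,T]$, then~\eqref{eq:mean} with $\eta=\Delta/3$ gives
\[
\frac{2\Delta}3\le\frac{NZ_{\Delta/3}}{M_a^v(t)}+\sqrt{\frac{h(T)}{M_a^v(t)}},
\qquad\text{so}\qquad
M_a^v(t)\le\frac{3NZ_{\Delta/3}}{\Delta}+\frac{9h(T)}{\Delta^2}.
\]
Considering the last such round shows that we may take $Y=1+F+3NZ_{\Delta/3}/\Delta$. It remains to prove $\E F<\infty$.

If $U_b^v(t)\le\mu_b$, there are integers $0\le n_u\le t$ for $u\in\gN_b[v]$, not all zero, with
\[
-\sum_uS_b^u(n_u)\ge\Bigl(h(t)\sum_un_u\Bigr)^{1/2}.
\]
Let $q=1+1/\log t$. Round each positive $n_u$ up to a power $r_u$ of $q$, and set $r_u=0$ if $n_u=0$. There are $O((\log t)^{2N})$ possible vectors $r$, and for one of them
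\begin{equation}\label{eq:box}
\sum_uG_u\ge\Bigl(\frac{h(t)}q\sum_ur_u\Bigr)^{1/2},\qquad\text{where }G_u=\max_{0\le n\le r_u}\bigl(-S_b^u(n)\bigr).
\end{equation}
For fixed $r$, the $G_u$ are independent. For $\lambda>0$, Doob's $L^2$ inequality for the submartingale $e^{-\lambda S_b^u(n)/2}$ gives $\E e^{\lambda G_u}\le4e^{\lambda^2\sigma^2r_u/2}$. By Chernoff's bound, \eqref{eq:box} has probability at most $4^Ne^{-h(t)/(2\sigma^2q)}$. Admissibility gives $h(t)/(2\sigma^2q)\ge\log t+\sqrt{\log t}-2$ for large $t$. Hence
\[
\sP\bigl(U_b^v(t)\le\mu_b\bigr)=O\bigl((\log t)^{2N}\,t^{-1}e^{-\sqrt{\log t}}\bigr),
\]
which is summable. Nothing in the argument depends on the other agents' choices. \qed

\section{Proof of Proposition~\ref{prop:eq} -- Equilibrium Costs}\label{app:eq}
\emph{(i)} We use a weighted form of the Caro--Wei random ordering argument. Related inequalities appear in~\cite[Lemma~3]{MS} and, for equilibria with equal demands, in~\cite{PK}.

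Let $x\in\Eq_a$. Give each $v$ in its support an independent exponential clock of rate $x_v$. The vertices whose clocks ring before those of all their neighbors form an independent set $I$. For $v$ in the support, $\sP(v\in I)=x_v/(Qx)_v=x_v(\Delta_a^v)^2$. Thus $c_a(x)=\E\sum_{v\in I}1/\Delta_a^v$, which proves the bound.

\emph{(ii)} On a component $C$, all the numbers $(Qx)_v$ equal $s=\sum_{u\in C}x_u$. So $s\ge\max_{v\in C}w_v>0$, and $x_v>0$ forces $w_v=s$. Only agents with the smallest gap $\Delta$ in $C$ can be in the support, and their total cost is $\Delta\cdot\Delta^{-2}$.

\emph{(iii)} Recall that $x_u\le w_u$ for all $u$. If a neighbor $u$ of $v$ had $x_u>0$, then $x_u+x_v\le w_u$. This would give $(Qx)_v\le\sum_{u'\sim v}w_{u'}<w_v$, a contradiction. So $x$ vanishes on the neighbors of $v$, and $x_v=w_v$. The remaining vertices receive no contribution from $v$ or its neighbors.

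\emph{(iv)} There are finitely many supports, so it suffices to compare two equilibria $x,x'$ with the same support $S$. We have $w^\top x=x'^\top Qx=w^\top x'$, and $\Phi(x)=-\frac12w^\top x$ at every equilibrium. Hence $\Phi(x)=\Phi(x')$.

Next, $x_S-x'_S$ lies in the kernel of the integer matrix $Q_{SS}$, and this kernel has a basis of rational vectors. Each basis vector $d$ satisfies $w_S^\top d=x_S^\top Q_{SS}d=0$. Under the independence hypothesis, the entries of $d$ therefore sum to zero on each level set of $w$ in $S$. The gap is constant on each such set, so $\sum_{v\in S}\Delta_a^vd_v=0$. By linearity, $c_a(x)=c_a(x')$. \qed

\section{Proof of Theorem~\ref{thm:finite} -- Finite-Time Upper Bound}\label{app:finite}
\emph{Concentration.}
Fix $v$, an arm $b\in\gK_v$ and a round $t>K_v$. Put $M=M_b^v(t)$ and $S=M(\hat\mu_b^v(t)-\mu_b)$. Reveal the rewards of all agents in the order in which they are drawn. Whether a pull contributes to $M$ is determined by its agent, round and arm, so it is known before the reward is revealed. Successive conditioning gives
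\[
\E\exp\bigl(\lambda S-\lambda^2\sigma^2M/2\bigr)\le1\qquad(\lambda\in\mathbb R).
\]
Let $n\ge1$ be the number of agents whose initial pull of $b$ is available to $v$ in round $t$. This number is deterministic, and $n\le M\le nt$. For $m=nq^j$ with integer $0\le j\le\log_qt$, Markov's inequality with $\lambda=\sqrt{mh(t)}/(\sigma^2qm)$ gives
\[
\sP\bigl(m\le M<qm,\ S\ge\sqrt{Mh(t)}\bigr)\le e^{-h(t)/(2\sigma^2q)}=t^{-q}.
\]
The same holds for $-S$. So each of the two events $\pm(\hat\mu_b^v(t)-\mu_b)\ge\sqrt{h(t)/M}$ has probability at most $(1+\log_qt)t^{-q}$.

\smallskip
\noindent\emph{Discarding pulls.}
Fix $a$, and let $\ell_v=4h(T)/(\Delta_a^v)^2$ for $v\in\gV_{-a}$. Call a pull of $a$ by $v$ in round $t\le T$ \emph{regular} if $M_a^v(t)\le\ell_v$. After initialization, an irregular pull requires a downward deviation for $a_\star^v$ or an upward deviation for $a$. Indeed, without these, $\mu_\star^v<U_a^v(t)<\mu_a+2\sqrt{h(t)/M_a^v(t)}$. So $v$ makes at most $1+C_q$ irregular pulls in expectation.

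Discard the irregular pulls and the last $\gamma$ regular pulls of each agent. Their cost is covered by the second term of the theorem. A remaining pull by $v$ in round $t$ is followed by a regular one in some round $t'\ge t+\gamma$. All pulls of $a$ made in $\gN_a[v]$ up to and including round $t$ are counted in $M_a^v(t')$. Hence there are at most $\ell_v$ of them.

\smallskip
\noindent\emph{Layering.}
Process the remaining pulls chronologically, in any order within a round. Give a pull by $v$ the least positive integer label not used by an earlier pull in $\gN_a[v]$. Its label is at most $\ell_v$. Pulls with the same label belong to distinct, pairwise nonadjacent agents. Define the nonincreasing function
\[
g(s)=\max_I\sum_{v\in I}\Delta_a^v\,\mathbf 1\{s\le(\Delta_a^v)^{-2}\},
\]
where $I$ ranges over the independent sets of $\gH_a[\gV_{-a}]$. The pulls with label $k$ cost at most $g(k/(4h(T)))$. So all remaining pulls cost at most $4h(T)\int_0^\infty g(s)\,ds$.

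We bound this integral in two ways. First, $g(s)\le\alpha(\gH_a[\gV_{-a}])\,s^{-1/2}$, and $g(s)=0$ for $s>\tilde\Delta_a^{-2}$. So the integral is at most $2\alpha(\gH_a[\gV_{-a}])/\tilde\Delta_a$. Second, for any partition into cliques,
\[
g(s)\le\sum_C\min\Bigl\{\max_{v\in C}\Delta_a^v,\ s^{-1/2}\Bigr\}\,\mathbf 1\Bigl\{s\le\bigl(\min_{v\in C}\Delta_a^v\bigr)^{-2}\Bigr\}.
\]
The term of $C$ integrates to $2/\min_{v\in C}\Delta_a^v-1/\max_{v\in C}\Delta_a^v$. So the integral is also at most $\Theta_a$. \qed

\section{Proof of Theorem~\ref{thm:lower} -- Regret Lower Bound}\label{app:lower}
Fix $a$ and $v\in\gV_{-a}$. Let $J=\gV_a$ in part~(i) and $J=\gN_a[v]$ in part~(ii). Form an instance $\mu'$ by raising the mean of $a$ to $\mu_\star^v+\varepsilon$, where $\varepsilon>0$ creates no ties. Let $\sP$ be the law of the first $T$ rounds under $\mu$. Let $\sP'$ be their law when arm $a$ has the raised mean for the agents in $J$ only. The chain rule for relative entropy gives
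\[
\mathrm{KL}(\sP,\sP')=\frac{(\Delta_a^v+\varepsilon)^2}{2\sigma^2}\sum_{u\in J}\E N_a^u(T).
\]

We claim that $\E'[T-N_a^v(T)]=o(T^c)$ for all $c>0$. In part~(i), $\sP'$ is the law under $\mu'$, so this follows from consistency. In part~(ii), consider the following rule for the agents other than $v$ in the instance $\mu'$. Each reward of $a$ drawn outside $J$ is replaced by an independent Gaussian with mean $\mu_a$ and variance $\sigma^2$, and these agents follow the policy on the altered history. Agent $v$ never receives the rewards that were replaced. Its actions therefore have the same law as under $\sP'$, and local consistency proves the claim.

We also have $\E N_a^v(T)=o(T^c)$. For $A=\{N_a^v(T)\ge T/2\}$, the Bretagnolle--Huber inequality~\cite[Theorem~14.2]{LS} and Markov's inequality give
\[
\tfrac12e^{-\mathrm{KL}(\sP,\sP')}\le\sP(A)+\sP'(A^c)=o(T^{c-1}).
\]
Letting $T\to\infty$ and then $c,\varepsilon\to0$, we obtain
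\[
\liminf_{T\to\infty}\frac{\sum_{u\in J}\E N_a^u(T)}{\log T}\ge\frac{2\sigma^2}{(\Delta_a^v)^2}.
\]
For part~(i), take $a\in\gK^\circ$ and $v$ with the smallest gap, and note that every pull of $a$ costs at least $\tilde\Delta_a$. For part~(ii), for each $\delta>0$ and all large $T$, the vector with entries $(1+\delta)\E N_a^u(T)/(2\sigma^2\log T)$ is feasible in the program defining $\Lambda_a^{\rm LP}$. Summing over arms finishes both proofs. \qed

\section{Additional Discussions on the Theoretical Results}\label{app:discussion}
\emph{Why the constant improves.}
The clique covering and layering arguments use only that an agent stops pulling once it has enough samples. That alone allows agents with large gaps to explore first, before the agents with small gaps make their samples unnecessary. Inequality~\eqref{eq:cover} adds the reverse fact: every agent nearly meets its demand at all late times. Within a clique, the agents with the smallest gap thus keep the others supplied. On a general graph, the potential $\Phi$ plays the role that ordering the agents by their gaps plays in~\cite{YCHLT,LSY}.

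\smallskip
\noindent\emph{The range of $\beta$.}
The theorem of~\cite{LSY} is stated for $\alpha_0>\max\{1/2,\,2\sigma^2/(\gamma+1)\}$, a range that can include $\beta<2\sigma^2$. No logarithmic bound on expected regret holds in general for such $\beta$, whatever the TTL. Consider an agent with two private arms: one always pays $0$, and the other is Gaussian with mean $1$ and variance $\sigma^2$. With probability $T^{-\beta/(2\sigma^2)+o(1)}$, the first Gaussian reward is below $-\sqrt{\beta\log T}$. With $h(t)=\beta\log t$, that arm is then never pulled again up to round $T$. The expected regret is therefore at least $T^{1-\beta/(2\sigma^2)-o(1)}$.

\end{document}
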